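# Capacity versus Energy Barrier in Oscillator Memories: A Dimension Law for Attractive Kuramoto Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse Kuramoto networks can have exponentially many stable phase-locked configurations. We ask how many of them can be separated by a prescribed energy barrier $B$. We optimize over all networks of $n$ identical oscillators in $\mathbb R^d$ with symmetric attractive couplings and bounded coupling strength, range and density. For $d\ge3$, a sufficiently large density bound, and $B$ between a large constant and a small multiple of $n^{1-2/d}$, the optimal number of stored bits is $n/B^{1/(d-2)}$ up to a power of $\log B$. For $d=2$, and on bounded-degree planar graphs, even one bit has barrier $O(\log^4 n)$. Exponential capacity therefore forces a bounded barrier in every fixed dimension. Without geometric restrictions, we construct bounded-degree, unit-weight networks whose number of bits and barrier are both linear in $n$. The results concern energy landscapes, not lifetimes at a fixed noise level.

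## I. Introduction

An energy-based memory stores patterns as local minima and recalls them by descent [1]. Its usefulness depends on how many minima it has and on how hard it is to drive the state from one to another. The standard measure of the latter is the energy barrier.

Ogranovich et al. [2] showed that a Kuramoto network on a chain of cycles, the honeycomb graph, has exponentially many stable configurations. Each attracts a sup-norm ball whose radius does not depend on the number of cycles. They observed a tradeoff between capacity and robustness within this family and proposed studying other topologies. The honeycomb, however, has barrier at most $2$ at every size, because one phase slip changes a stored digit. This raises the question of whether any local wiring does better, and at what cost in capacity.

Barriers and metastability are well understood on rings [3], [4]. On lattices and in continuum domains they are governed by vortices, whose logarithmic cost in two dimensions is classical [5]–[7]. Those analyses concern a given geometry, whereas a designer may use an irregular graph with crossings and unequal weights. Bounds over all local designs are known for error-correcting codes [8], [9]. In particular, local binary codes in $\mathbb R^d$ can store $k$ bits with barrier of order $(n/k)^{d-1}$ when $k$ is at least of order $n^{1-1/d}$ [10]. Without locality, expander codes [11] give Hopfield networks with exponentially many robust states [12]. We know of no corresponding capacity–barrier law for Kuramoto networks.

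In this paper we show that for attractive Kuramoto networks with $d\ge3$ the law is $B\approx(n/k)^{d-2}$, up to logarithms and in the range stated below. Oscillators thus lose one dimension relative to binary codes.

There are three contributions. First, we prove that the phases in a cube of side $r$ can be rewritten arbitrarily at an excess energy of at most $r^{d-2}$ times a power of $\log r$, for $d\ge2$ and any local attractive wiring. This yields the upper bounds. Second, we prove a polylogarithmic barrier bound for bounded-degree planar graphs, with no restriction on edge lengths. Third, we realize an expander code using only unit attractive couplings. This construction matches the upper bound up to logarithms for $d\ge3$, and has linearly many bits and a linear barrier when locality is dropped.

Section II gives the model, Section III the results, and Section IV their meaning for hardware. Section V concludes. Proofs are in the Appendix.

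## II. Preliminaries

### A. Kuramoto Oscillator Networks

A *network* is a connected undirected graph $(V,\mathcal E)$ with $n$ nodes and edge weights $0<a_{ij}\le1$. The dynamics $\dot\theta_i=\sum_j a_{ij}\sin(\theta_j-\theta_i)$ are the gradient flow of

$$E(\theta)=\sum_{ij\in\mathcal E}a_{ij}\bigl(1-\cos(\theta_i-\theta_j)\bigr)=\tfrac12\sum_{ij\in\mathcal E}a_{ij}|z_i-z_j|^2,\qquad z_i=e^{\mathrm i\theta_i}.$$

We use $\theta$ and $z$ interchangeably, and write $|x|_\circ$ for the distance from $x$ to $2\pi\mathbb Z$. A configuration is *phase-cohesive* if $|\theta_i-\theta_j|_\circ<\pi/2$ on every edge. A phase-cohesive equilibrium is exponentially stable up to rotation, since its Hessian is a Laplacian with positive weights.

### B. Local Network Topologies

**Definition 1 (Local network).** A network is *$(d,\rho)$-local* if its nodes have positions $x_i\in\mathbb R^d$ such that $\|x_i-x_j\|_\infty\le1$ on every edge and every unit cube contains at most $\rho$ nodes.

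Cubes are axis-parallel. Edges may cross, and no regularity is assumed. Unless stated otherwise, $c$, $C$ and $B_0$ are positive constants that depend only on $d$ and $\rho$ and may change between occurrences.

### C. Protected Memories

Let $H(\theta,\theta')$ be the infimum, over continuous paths from $\theta$ to $\theta'$, of the maximum of $E$ on the path.

**Definition 2 (Protected memory).** A set $\mathcal M$ of local minima of $E$ is a *$B$-protected memory* if

$$H(\theta,\theta')\ge\max\{E(\theta),E(\theta')\}+B\quad\text{for all distinct }\theta,\theta'\in\mathcal M.$$

It stores $\log_2|\mathcal M|$ bits. We write $K_d(n,B)$ for the largest number of bits in such a memory, over all $(d,\rho)$-local networks with at most $n$ nodes.

The barrier measures resistance to persistent disturbances. If $\dot\theta=-\nabla E+u$, then $\dot E\le\|u\|^2/4$. Moving one stored state into the basin of another therefore requires $\int\|u\|^2dt\ge4B$.

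On the honeycomb we can unwind the cycles one at a time. Scale all but one of a cycle's phase differences to zero, rotating the rest of the network rigidly. Only the exceptional edge gains energy, so $B\le2$.

## III. Main Results

### A. The Capacity–Barrier Law

**Theorem III.1 (Three or more dimensions).** Let $d\ge3$, $n\ge2$ and $B\ge B_0$.

(i) For every $\rho$,
$$K_d(n,B)\le C\,\frac{n}{B^{1/(d-2)}}\,(\log B)^{(d+1)/(d-2)}.$$

(ii) If $\rho\ge\rho_0(d)$ and $B\le cn^{1-2/d}$, then
$$K_d(n,B)\ge c\,\frac{n}{B^{1/(d-2)}}.$$
This is achieved with unit weights and phase-cohesive stored states.

(iii) For every $\rho$, $K_d(n,B)=0$ if $B\ge Cn^{1-2/d}\log^3n$.

In three dimensions, the optimal product of bits and barrier thus lies between $cn$ and $Cn\log^4B$ for $B$ up to order $n^{1/3}$. A polylogarithmic factor beyond that, nothing can be stored.

### B. Low-Dimensional and Planar Networks

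**Theorem III.2 (Low dimensions).** Let $n\ge2$ and $B\ge B_0$.

(i) $K_1(n,B)=0$.

(ii) $K_2(n,B)\le n\exp(-cB^{1/4})$, and so $K_2(n,B)=0$ for $B\ge C\log^4n$. If $\rho\ge\rho_0(2)$, then $K_2(n,B)\ge\lfloor ne^{-CB}\rfloor$.

(iii) If a planar network with $n$ nodes and maximum degree $\Delta$ has a $B$-protected memory with two states, then $B\le C\Delta\log^4n$, where $C$ is absolute.

By these two theorems, storing $\Omega(n)$ bits forces $B=O(1)$ for any fixed $d$ and $\rho$. The bounded barrier of the honeycomb is therefore shared by every local attractive network of exponential capacity.

Both theorems rest on the following statement about arbitrary configurations. For $S\subseteq V$, set

$$b(S)=\sup\bigl\{H(\theta,\theta')-\max\{E(\theta),E(\theta')\}:\ \theta=\theta'\text{ outside }S\bigr\}.$$

**Proposition III.3 (Local rewriting).** In a $(d,\rho)$-local network, let $b_r$ be the largest value of $b(S)$ over sets $S$ contained in a cube of side $r\ge2$. Then

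$$b_r\le C\ \ (d=1),\qquad b_r\le C\log^4r\ \ (d=2),\qquad b_r\le Cr^{d-2}\log^3r\ \ (d\ge3).$$

### C. Networks without Geometric Constraints

**Theorem III.4 (Linearly many bits with a linear barrier).** There are absolute constants $c,\Delta_0>0$ with the following property. For all large $n$, some unit-weight network with at most $n$ nodes and maximum degree at most $\Delta_0$ has a $cn$-protected memory of at least $cn$ bits. All stored states are phase-cohesive.

Both orders are optimal. The energy never exceeds $\Delta_0n$. The equilibria are defined by quadrics in $2n$ real variables, so they form at most $9^n$ connected components [13], and each component contains at most one stored state.

## IV. Consequences for Hardware

Phase reduction of a physical oscillator need not give a pure sine. Our upper bounds use only that the edge potential is even, Lipschitz, and bounded above and below by positive multiples of $1-\cos$. They hold, with adjusted constants, for every such potential. The case $d=2$ covers chips with any fixed number of layers of short-range attractive couplings.

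The bounds also limit retention under weak noise. Let $\lambda(T)$ be the spectral gap of $d\theta=-\nabla E\,dt+\sqrt{2T}\,dW$. By [14], as $T\to0$ on a fixed network,

$$-T\log\lambda(T)\to\max_{\theta,\theta'}\bigl[H(\theta,\theta')-E(\theta)-E(\theta')\bigr]+\min E.$$

Since $\min E=0$, this limit is at most $b(V)$. The Appendix shows that $b(V)=O(\log^4n)$ for two-dimensional networks and for bounded-degree planar networks.

Our constructions are asymptotic and have very large constants. Unlike the honeycomb, they may have stable states besides the stored ones.

## V. Conclusion

For attractive local Kuramoto networks with $d\ge3$, we have determined the capacity–barrier tradeoff up to logarithmic factors. In two dimensions, the best possible barrier lies between orders $\log n$ and $\log^4n$. The exact logarithms remain open. So does the tradeoff at a fixed noise level, where the long paths in our local construction fluctuate strongly and the optimal exponent may differ.

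## Appendix

### A. Erasing a region

For $\phi:V\to[0,1]$, let $\mathcal D(\phi)=\sum_{ij\in\mathcal E}a_{ij}(\phi_i-\phi_j)^2$. We show that a region can be reset to a constant phase at a cost that does not depend on the energy around it. We use projection from a random center, as in [15]. That projection loses a logarithmic factor, and we pay for the loss with the energy that is erased.

**Lemma A.1 (Erasure).** Let $\phi:V\to[0,1]$, and suppose that at most $M$ edges meet $\{\phi<1\}$, where $M\ge3$. For any configurations $z,z'$ there are maps $f_i:\mathbb S^1\to\mathbb S^1$, with $f_i\equiv1$ where $\phi_i=0$ and $f_i=\mathrm{id}$ where $\phi_i=1$, such that $Fy=(f_i(y_i))_{i\in V}$ satisfies

$$E(Fy)\le E(y)+C\,\mathcal D(\phi)\log^3M+C/M\qquad\text{for both }y\in\{z,z'\}.$$

Here $C$ is absolute.

*Proof.* Put $\Lambda=\log M$.

*Projection.* For $|\alpha|\le1/2$ and $|w|\le1$, let $\Pi_\alpha(w)$ be the point where the ray from $\alpha$ through $w$ meets $\mathbb S^1$, with $\Pi_\alpha(\alpha)=1$. This map fixes $\mathbb S^1$ and is a uniformly Lipschitz function of $(w-\alpha)/|w-\alpha|$. Hence, with $\eta=|w-w'|$,

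$$|\Pi_\alpha(w)-\Pi_\alpha(w')|\le C\min\{1,\eta/|w-\alpha|\}.$$

Take $\alpha$ uniform in its disc. Integration in polar coordinates around $w$ gives

$$\mathbb E|\Pi_\alpha(w)-\Pi_\alpha(w')|^2\le C\eta^2\log(4/\eta)\le C\Lambda(\eta^2+M^{-3}).\tag{1}$$

*One shell.* Let $N\ge3$ be an odd integer, fixed below. For $0\le k<N$, define

$$\chi^k_i=\min\{1,\max\{0,k+1-N\phi_i\}\},\qquad f_i(\zeta)=\Pi_\alpha\bigl((1-\chi_i^k)\zeta+\chi_i^k\bigr).$$

These maps have the required form where $\phi_i\in\{0,1\}$. Call an edge *erased* if $\chi^k=1$ at both ends, *untouched* if $\chi^k=0$ at both ends, and *transitional* otherwise. At most $M$ edges are erased or transitional. Let $I_k(y)$ and $J_k(y)$ be the energies of $y$ on the erased and the transitional edges, respectively.

Across an edge, the arguments of $\Pi_\alpha$ differ by at most $|y_i-y_j|+2|\chi_i^k-\chi_j^k|$. Apply (1) and Markov's inequality to the new energy of the transitional edges. For each $k$ we obtain one $\alpha$ such that, for both choices of $y$,

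$$E(Fy)\le E(y)-I_k(y)+C_0\Lambda\bigl(J_k(y)+\mathcal D(\chi^k)+M^{-2}\bigr),\tag{2}$$

with $C_0\ge1$ absolute.

*Choice of shell.* The candidates are $k=0,2,\dots,N-3$, of which there are at least $N/3$. Call an edge *long* if $|\phi_i-\phi_j|>1/N$, and let $\lambda_k$ be the total weight of long transitional edges. Every other transitional edge is erased at index $k+2$, so

$$J_k(y)\le I_{k+2}(y)-I_k(y)+2\lambda_k.\tag{3}$$

A long edge is transitional for at most $N|\phi_i-\phi_j|+2\le3N^2|\phi_i-\phi_j|^2$ indices. Also $\sum_k|\chi_i^k-\chi_j^k|=N|\phi_i-\phi_j|$. Thus $\sum_k(\mathcal D(\chi^k)+2\lambda_k)\le7N^2\mathcal D(\phi)$, and at least two thirds of the candidates satisfy

$$\mathcal D(\chi^k)+2\lambda_k\le63N\mathcal D(\phi).\tag{4}$$

The sequence $I_k(y)+M^{-2}$ is nondecreasing and lies in $[M^{-2},3M]$. From $k$ to $k+2$ it can therefore grow by a factor exceeding $1+1/(C_0\Lambda)$ for at most $C\Lambda^2$ candidates. Choose $N=O(\Lambda^2)$ so large that these are fewer than a third of the candidates, for each $y$. Some candidate then satisfies (4) and, for both $y$,

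$$C_0\Lambda\bigl(I_{k+2}(y)-I_k(y)\bigr)\le I_k(y)+M^{-2}.$$

Substitute this, (3) and (4) into (2). The terms $I_k(y)$ cancel, and the lemma follows. ∎

**Lemma A.2 (Recursion).** Let $\phi^1,\dots,\phi^t$ satisfy the hypothesis of Lemma A.1 with the same $M$. If their zero sets cover $S$, then

$$b(S)\le\max_s b(\{\phi^s<1\})+C\sum_{s=1}^t\bigl(\mathcal D(\phi^s)\log^3M+1/M\bigr).$$

*Proof.* Let $z^0$ and $y^0$ agree outside $S$. Obtain $(z^s,y^s)$ by applying Lemma A.1 with $\phi^s$ to $(z^{s-1},y^{s-1})$. The same maps act on both configurations, so agreement at a node is never lost. Step $s$ creates agreement on $\{\phi^s=0\}$. Hence $z^t=y^t$.

In the sequence $z^0,\dots,z^t=y^t,\dots,y^0$, every energy exceeds $\max\{E(z^0),E(y^0)\}$ by at most the second term of the claimed bound. Consecutive configurations agree outside some $\{\phi^s<1\}$. Concatenating nearly optimal paths between them proves the claim. ∎

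We also use the trivial fact that $b(S)$ is at most twice the number of edges meeting $S$.

### B. Proofs of Proposition III.3, Theorem III.1(iii) and Theorem III.2(i)

For a cube $Q$ of side $s\ge1$, let $\phi^Q_i=\min\{1,\operatorname{dist}_\infty(x_i,Q)/s\}$. This function vanishes on $Q$ and equals $1$ outside the concentric cube $3Q$. Degrees are bounded, so

$$\mathcal D(\phi^Q)\le Cs^{-2}\,\#\{i:x_i\in3Q\}\le Cs^{d-2}.\tag{5}$$

Cover a cube of side $r\ge6$ by $6^d$ cubes of side $r/6$. Lemma A.2 with $M=Cr^d$ gives

$$b_r\le b_{r/2}+Cr^{d-2}\log^3r.$$

Since $b_6\le C$, summing over dyadic scales proves Proposition III.3.

A connected network lies in a cube of side $n$, so $b(V)\le b_n$. A protected memory with two states has $B\le b(V)$. This proves Theorem III.2(i).

For $d\ge3$, tile space by cubes of side $s=n^{1/d}$ and keep the at most $n$ nonempty ones. Each node lies in boundedly many cubes $3Q$, so the first inequality in (5) gives $\sum_Q\mathcal D(\phi^Q)\le Cn/s^2$. Lemma A.2 with $M=Cn$ yields

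$$b(V)\le b_{3s}+Cn^{1-2/d}\log^3n+C\le Cn^{1-2/d}\log^3n.$$

This proves Theorem III.1(iii). ∎

### C. Proofs of the capacity upper bounds

As in [9], we label a state by its values on the boundaries of blocks. Phases can only be recorded approximately, and the stored states have different energies. We handle both issues with a hierarchy of blocks.

**Lemma A.3 (Counting).** Let $R\ge2$ be an integer. In a $(d,\rho)$-local network, a $B$-protected memory with $B>b_R+C$ stores at most $Cn(\log R)/R$ bits.

*Proof.* Put $R_j=2^jR$ and choose $J$ with $R_J\ge n$. Take nested grids of half-open cubes of sides $R_0,\dots,R_J$, translated by a common uniform vector in $[0,R_J)^d$. Let $S_j$ be the set of endpoints of edges that join different level-$j$ cubes. Then $\mathbb E|S_j|\le2dn/R_j$, so we may fix a translation for which

$$\sum_j|S_j|\log R_j\le Cn(\log R)/R.$$

Label a configuration by recording, for each $j$ and each $i\in S_j$, which of $R_j^d$ equal arcs contains $\theta_i$. There are at most $\exp(Cn(\log R)/R)$ labels. It suffices to show that two configurations $\theta,\theta'$ with the same label satisfy

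$$H(\theta,\theta')\le\max\{E(\theta),E(\theta')\}+b_R+C.\tag{6}$$

Let $e_i$ be half the energy of the edges at $i$. Set $g(A)=\sum_{i\in A}(e_i(\theta')-e_i(\theta))$, so that $g(V)=E(\theta')-E(\theta)$. The nonempty cubes form a tree below a root $V$, and each tree node has at most $2^d$ children. Order the children of each tree node by increasing $g$, and list the leaves depth-first.

Every initial segment $A$ of the leaves below a tree node $Q$ has $g(A)\le\max\{0,g(Q)\}$. Indeed, by induction $g(A)$ is at most the larger of two consecutive partial sums of $g$ over the children of $Q$. Those partial sums form a convex sequence from $0$ to $g(Q)$.

For an initial segment $A$ of all leaves, let $\theta^A$ equal $\theta'$ on $A$ and $\theta$ elsewhere. Only edges leaving $A$ contribute to $E(\theta^A)-E(\theta)-g(A)$. The set $A$ is a union of at most $2^d$ cubes of each level. At most $CR_j^{d-1}$ edges leave a level-$j$ cube. Their endpoints lie in $S_j$, so each contributes at most $CR_j^{-d}$. Therefore

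$$E(\theta^A)\le E(\theta)+g(A)+C\sum_jR_j^{-1}\le\max\{E(\theta),E(\theta')\}+C.$$

Consecutive configurations $\theta^A$ differ within one cube of side $R$, which proves (6). ∎

Now apply Proposition III.3. For $d\ge3$, the choice $R=\lfloor c(B/\log^3B)^{1/(d-2)}\rfloor$ proves Theorem III.1(i). For $d=2$, the choice $R=\lfloor\exp(cB^{1/4})\rfloor$ proves the upper bound in Theorem III.2(ii). ∎

### D. Proof of Theorem III.2(iii)

By Koebe's theorem, the nodes can be represented by discs with disjoint interiors, with adjacent nodes represented by tangent discs. Let $X$ be the set of centers and $r_i$ the radii. Building test functions from this packing follows [16], and the decomposition below resembles that of [17].

Write $D(p,r)$ for a closed disc. An *annulus* is a set $A=A(p;s,r)=\{x:s\le|x-p|\le r\}$, where $s=0$ is allowed. Put $\lambda A=A(p;s/\lambda,\lambda r)$.

*Cutoffs.* Let $\phi^{p,r}(x)=\min\{1,\max\{0,|x-p|/r-1\}\}$. Its oscillation on disc $i$ is at most $2\min\{r_i,r\}/r$, and is zero unless that disc meets $D(p,2r)$. Each disc meeting $D(p,2r)$ contains a disc of radius $\min\{r_i,r\}$ inside $D(p,4r)$. Comparing areas, the squared oscillations sum to at most $64$. Evaluating at the centers and using tangency gives $\mathcal D(\phi^{p,r})\le128\Delta$.

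Thus $\max\{\phi^{p,r},1-\phi^{p,s/2}\}$ vanishes on $A$, equals $1$ outside $2A$, and has $\mathcal D\le256\Delta$. When $s=0$, omit the second function.

**Lemma A.4 (Halving).** If $N=|X\cap2A|\ge3$, then $A$ is covered by $O(1)$ annuli $A'$ with $|X\cap4A'|\le N/2$.

*Proof.* We first find such a cover for a disc $D=D(p,r)$ with $|X\cap44D|\le N$. If $|X\cap4D|\le N/2$, use $D$ itself. Otherwise let $D(q,t)$ be a smallest disc containing more than $N/2$ points of $X\cap4D$. Then $0<t\le4r$ and $|q-p|\le8r$.

Cover $D\cap D(q,5t)$ by $O(1)$ discs of radius $t/8$ centered in $D$. Their fourfold enlargements lie in $4D$ and have radius less than $t$, so each contains at most $N/2$ points. The rest of $D$, if any, lies in $A(q;5t,9r)$. The fourfold enlargement of this annulus lies in $44D\setminus D(q,t)$, so it too contains at most $N/2$ points.

Now let $A=A(p;s,r)$, and let $t>0$ be a median distance from $p$ to the points of $X\cap2A$. The annuli $A(p;2s,t/5)$ and $A(p;5t,r/2)$, when nonempty, have the required property. Every remaining $y\in A$ has $|y-p|\in[s,2s)\cup(t/5,5t)\cup(r/2,r]$. These points are covered by $O(1)$ discs $D=D(y,|y-p|/100)$ with $y\in A$. Each has $44D\subset2A$, so the disc case applies. ∎

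Let $\beta(N)$ be the largest value of $b(X\cap A)$ over annuli with $|X\cap2A|\le N$. Then $\beta(N)\le4\Delta$ for $N<3$. Lemmas A.2 and A.4, with $M=3n$, give $\beta(N)\le\beta(N/2)+C\Delta\log^3n$. Hence $b(V)\le\beta(n)\le C\Delta\log^4n$. ∎

### E. An expander code with attractive couplings

A long path acts on its endpoints approximately through a multiple of $|\theta_u-\theta_v|_\circ^2$. We therefore first study a loopless multigraph with energy $U(\theta)=\sum_{uv}|\theta_u-\theta_v|_\circ^2$. Each summand is $2\pi$-Lipschitz in each phase. In this subsection $C$ is absolute.

**Lemma A.5 (Core graph).** There are absolute constants $\gamma,\Delta_0>0$ with the following property. For all large $m$ divisible by $16$, there are a connected loopless multigraph $\Gamma$, with $9m$ nodes and degrees at most $\Delta_0$, and a number $U^*$, such that at least $2^{m/2}$ components of $\{U<U^*+\gamma m\}$ contain a point with $U=U^*$.

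*Proof.* We use two standard facts about random graphs [11], [18], valid for all such $m$.

- There is a cubic graph $G_m$ on $\{1,\dots,m\}$ whose Laplacian spectral gap is at least an absolute positive constant.
- There is an $(m/16)\times m$ zero-one matrix $P$, with column sums $8$ and row sums $128$, in which any $h\le\varepsilon m$ columns meet at least $6h$ rows. Here $\varepsilon\in(0,1)$ is absolute.

By counting ones, at least $4h$ rows meet those $h$ columns exactly once.

*The code.* As $\sigma$ ranges over $\{\pm1\}^m$, the vector $P\sigma$ takes at most $129^{m/16}\le2^{m/2}$ values. Fix $s$ such that $\mathcal C=\{\sigma:P\sigma=s\}$ has at least $2^{m/2}$ elements, and let $\Phi(\tau)=\|P\tau-s\|^2$. With $d_H$ the Hamming distance,

$$\Phi(\tau)\ge d_H(\tau,\sigma)\quad\text{whenever }\sigma\in\mathcal C\text{ and }d_H(\tau,\sigma)\le\varepsilon m.\tag{7}$$

In particular, distinct codewords are more than $\varepsilon m$ apart. Set $\gamma=\varepsilon/8$, $J=P^{\mathsf T}P$ and $g=P^{\mathsf T}s$. The row sums of $J$ equal $1024$, and $|g_i|\le1024$.

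*The graph.* For $1\le i\le m$, take *frame* nodes $\psi_{a,i}$ with $a\in\mathbb Z_6$, and *spin* nodes $\xi_{b,i}$ with $b\in\{0,1,2\}$. We name each node by its phase. Integers $\kappa_1\ge\kappa_2\ge\kappa_3\ge1$ are chosen below. There are four families of edges, with energies $U_1,\dots,U_4$.

1. On each layer $(\psi_{a,i})_i$, place $\kappa_1$ copies of $G_m$.
2. Join $\psi_{a,i}$ to $\psi_{a+1,i}$ by $\kappa_2$ edges.
3. Join $\xi_{b,i}$ to each of $\psi_{b,i}$ and $\psi_{b+3,i}$ by $\kappa_3$ edges.
4. Join $\xi_{1,i}$ to each of $\xi_{0,i}$ and $\xi_{2,i}$ by $1024$ edges. Join $\xi_{0,i}$ to $\xi_{2,j}$ by $J_{ij}$ edges. Join $\xi_{0,i}$ by $|g_i|$ edges to $\psi_{1,i}$ if $g_i>0$, and to $\psi_{5,i}$ if $g_i<0$.

Call a configuration *ideal* if, up to rotation,

$$\psi_{a,i}=\frac{\pi a}3,\qquad\xi_{b,i}=\frac{\pi b}3+\frac\pi2\tau_i^b,\qquad\tau^b\in\{\pm1\}^m.$$

On ideal configurations $U_1=0$, and $U_2$ and $U_3$ are constant. An edge between spins with signs $\tau,\tau'$ has energy $5\pi^2/18-(\pi^2/6)\tau\tau'$ if their indices $b$ differ by one, and $5\pi^2/18+(\pi^2/6)\tau\tau'$ if they differ by two. An edge from $\xi_{0,i}$ to $\psi_{1,i}$ or $\psi_{5,i}$ has energy $13\pi^2/36\mp(\pi^2/3)\tau_i^0$, respectively. Hence

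$$U=\text{const}+\frac{\pi^2}6\Bigl[\tau^0\!\cdot J\tau^2-2g\cdot\tau^0+2048\bigl(d_H(\tau^0,\tau^1)+d_H(\tau^1,\tau^2)\bigr)\Bigr].$$

Since $\tau^0\cdot J\tau^2\ge\tau^0\cdot J\tau^0-2048\,d_H(\tau^0,\tau^2)$, there is a number $U^*$ such that

$$U\ge U^*+\Phi(\tau^0)\quad\text{on ideal configurations},\tag{8}$$

with $U=U^*$ at each configuration $\theta^\sigma$ given by $\tau^0=\tau^1=\tau^2=\sigma\in\mathcal C$.

*Rounding a path.* Consider a path in $\{U<U^*+\gamma m\}$ that starts at $\theta^\sigma$. We round each of its points to an ideal configuration in three steps. The constants $C$ do not depend on the $\kappa_j$.

First, $U_1\le U\le C\kappa_2m$. By the spectral gap, the mean $\mu_a$ of $e^{\mathrm i\psi_{a,i}}$ over $i$ satisfies $1-|\mu_a|^2\le C\kappa_2/\kappa_1$. For large $\kappa_1/\kappa_2$, the angle $\bar\psi_a=\arg\mu_a$ is therefore continuous along the path, and $\sum_i|\psi_{a,i}-\bar\psi_a|_\circ\le Cm\sqrt{\kappa_2/\kappa_1}$. Replace each $\psi_{a,i}$ by $\bar\psi_a$. This makes $U_1$ zero and raises $U$ by at most $C\kappa_2m\sqrt{\kappa_2/\kappa_1}$, which will be at most $\gamma m/3$.

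Second, lift $\bar\psi_{a+1}-\bar\psi_a$ to continuous real functions $\delta_a$ that start at $\pi/3$. Their sum stays equal to $2\pi$. As long as all $|\delta_a|\le\pi$,

$$\kappa_2m\Bigl(\frac{2\pi^2}3+\sum_a(\delta_a-\pi/3)^2\Bigr)=U_2\le U^*+2\gamma m\le\kappa_2m\frac{2\pi^2}3+C\kappa_3m.$$

For large $\kappa_2/\kappa_3$, continuity then gives $|\delta_a-\pi/3|\le C\sqrt{\kappa_3/\kappa_2}$ along the whole path. Replace $\bar\psi_a$ by $\bar\psi_0+\pi a/3$. This does not raise $U_2$, so it raises $U$ by at most $C\kappa_3m\sqrt{\kappa_3/\kappa_2}$, which will also be at most $\gamma m/3$.

Third, let $\eta_{b,i}$ be the distance from $\xi_{b,i}$ to the nearer of $\bar\psi_0+\pi b/3\pm\pi/2$. The identity $x^2+(\pi-x)^2=\pi^2/2+2(x-\pi/2)^2$ shows that $U_3$ exceeds its ideal value by $2\kappa_3\sum\eta_{b,i}^2$. Now $U_1$ and $U_2$ have their ideal values, $U_4\ge0$, and $U_4(\theta^\sigma)\le Cm$. Thus

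$$\sum\eta_{b,i}^2\le Cm/\kappa_3.\tag{9}$$

Move each spin to a nearest one of its two values. This raises $U$ by at most $Cm/\sqrt{\kappa_3}$.

Choose $\kappa_3$, then $\kappa_2$, then $\kappa_1$, so large that the conditions above hold and each step costs at most $\gamma m/3$. By (9), we may also require that fewer than $\varepsilon m/2$ spins are tied between their two values.

*Separation.* The rounded configuration has $U\le U^*+2\gamma m$, so (8) gives $\Phi(\tau^0)\le\varepsilon m/4$. By (7), $h=d_H(\tau^0,\sigma)$ never lies in $(\varepsilon m/4,\varepsilon m]$. Near a given time, only spins tied at that time can change their rounding, so $h$ locally changes by less than $\varepsilon m/2$. Since $h$ starts at zero, it stays at most $\varepsilon m/4$. The path therefore reaches no other $\theta^{\sigma'}$. ∎

### F. Proofs of Theorem III.4 and Theorem III.1(ii)

A *well of depth $B>0$* is a nonempty, open, rotation-invariant set $W$ of configurations such that $E\ge\inf_WE+B$ on $\partial W$. By compactness, the infimum is attained in $W$.

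**Lemma A.6 (Chaining).** Suppose a network has $q$ disjoint wells of depth $B$. Then $t$ copies, joined in a row by single edges, have a $B$-protected memory of size $q^t$. If the network is $(d,\rho)$-local, the chain can be made $(d,2\rho)$-local.

*Proof.* Choose a well and a minimizer in each copy, and rotate the minimizers so that the joining edges have zero energy. The result minimizes $E$ on the product of the chosen wells. Any path to a different product meets the boundary of this one, where the energy is at least $B$ higher.

For locality, place the copies in consecutive slabs at distance one. Align and join a rightmost node of each copy and a leftmost node of the next. ∎

*Subdivision.* As in the discrete construction of [10], replace each edge of $\Gamma$ by a path of $\ell$ edges, here of unit weight. If the end phases are at distance $x\le\pi$, the least energy $e_\ell(x)$ of the path satisfies

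$$\Bigl(1-\frac3\ell\Bigr)\frac{x^2}{2\ell}\le e_\ell(x)\le\frac{x^2}{2\ell}.\tag{10}$$

Equal spacing gives the upper bound. In a minimizer, each step $\delta\in[-\pi,\pi]$ then satisfies $2\delta^2/\pi^2\le1-\cos\delta\le\pi^2/(2\ell)$, so $\delta^2\le25/\ell$. The lower bound follows from $1-\cos\delta\ge(1-\delta^2/12)\delta^2/2$ and $\sum\delta^2\ge x^2/\ell$.

For each component $\Omega$ given by Lemma A.5, let $W$ be the set of configurations whose restriction to the nodes of $\Gamma$ lies in $\Omega$. By (10),

$$\inf_WE\le\frac{U^*}{2\ell},\qquad E\ge\Bigl(1-\frac3\ell\Bigr)\frac{U^*+\gamma m}{2\ell}\ \text{ on }\partial W.$$

Since $U^*=O(m)$, there is an absolute integer $\ell_0\ge25$ such that, for $\ell\ge\ell_0$, these sets form at least $2^{m/2}$ disjoint wells of depth $\gamma m/(4\ell)$. The network has $O(m\ell)$ nodes. A minimizer in $W$ minimizes the energy of each path given its ends. All its steps are therefore at most $5/\sqrt\ell<\pi/2$, so it is phase-cohesive.

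Taking $\ell=\ell_0$ and one copy in Lemma A.6 proves Theorem III.4.

*Layout.* We use the scaling of [19] and the random intermediate destinations of [20]. For large $L$, let $m$ be the largest multiple of $16$ with $9m\le L^{d-1}$. Place the nodes of $\Gamma$ at distinct points of $\{1,\dots,L\}^{d-1}\times\{0\}$. Take $\Delta_0$ to be an integer and put $\nu=2d\Delta_0$.

Orient each edge $uv$, and assign it a point $w\in\{1,\dots,L\}^{d-1}$ and an integer height $h\in(\nu L,2\nu L]$. The first half of its route rises from $u$ to height $h$, and then changes coordinates $1,\dots,d-1$ in turn to those of $w$. The second half does the same from $v$.

We choose the pairs $(w,h)$ one edge at a time, so that no two edges use the same horizontal line at the same stage of the same half. At stage $j$ of the first half, the line is determined by $(w_1,\dots,w_{j-1},u_{j+1},\dots,u_{d-1},h)$. At most $\Delta_0L^j$ earlier edges share these coordinates of $u$. A uniformly random $(w,h)$ conflicts with any one of them with probability at most $1/(\nu L^j)$. The second half is symmetric. The total conflict probability is at most $2(d-1)\Delta_0/\nu<1$, so a valid choice exists.

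Each lattice point now lies on at most $\Delta_0$ vertical segments and $2(d-1)$ horizontal segments. Every route has length between $2\nu L$ and $5\nu L$. Set $\ell=5\nu L$ and space the nodes of each subdivided edge evenly along its route. The spacing lies in $[2/5,1]$, so the density is bounded in terms of $d$ alone.

This block has at most $CL^d$ nodes and at least $2^{cL^{d-1}}$ disjoint wells of depth $cL^{d-2}$. Given $B$, take $L=\lceil C'B^{1/(d-2)}\rceil$ with $C'$ large, so that the depth is at least $B$. When $B\le cn^{1-2/d}$ with $c$ small, we can chain $\lfloor n/(CL^d)\rfloor\ge1$ blocks. Lemma A.6 gives at least $cn/L$ bits, which proves Theorem III.1(ii). ∎

### G. Proof of the lower bound in Theorem III.2(ii)

We need a discrete form of the classical logarithmic vortex cost [5]–[7]. For completeness we prove it, defining the winding number through local averages as in [21].

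**Lemma A.7 (Vortex cost).** There is an absolute $c>0$ such that, for large $L$, the configurations $z\equiv1$ and $z(x)=e^{2\pi\mathrm ix_1/L}$ on the unit-weight torus $\mathbb Z_L^2$ lie in different components of $\{E<c\log L\}$.

*Proof.* Both configurations have energy at most $2\pi^2$. Expand a general configuration as $z(x)=\sum_\omega\hat z(\omega)e^{\mathrm i\omega\cdot x}$, with $\omega\in(2\pi/L)\mathbb Z^2\cap(-\pi,\pi]^2$. Then $E$ is comparable to $L^2\sum|\omega|^2|\hat z|^2$. Let $z^s(x)$ be the mean of $z$ on $x+\{0,\dots,s-1\}^2$. The variance of $z$ on this box is $1-|z^s(x)|^2$.

Split the frequencies at $1/s$. Parseval's identity for the high part and an oscillation bound for the low part give

$$\begin{aligned}1-|z^s(x)|^2&\le\frac{2L^2}{s^2}\sum_{|\omega|>1/s}|\hat z|^2+Cs^2\Bigl(\sum_{|\omega|\le1/s}|\omega||\hat z|\Bigr)^2\\&\le CL^2\sum_{\omega\ne0}|\omega|^2|\hat z|^2\min\{s|\omega|,(s|\omega|)^{-2}\}.\end{aligned}$$

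The second line uses Cauchy–Schwarz and $\sum_{0<|\omega|\le1/s}|\omega|^{-1}\le CL^2/s$. Its right side sums to at most $CE$ over dyadic $s$. If $E<c\log L$ with $c$ small, some dyadic $s\in[8,L^{1/4}]$ is therefore *good*, meaning that $|z^s|>1/2$ everywhere.

Adjacent values of $z^s$ differ by at most $2/s\le1/4$. At a good scale, the argument thus changes by at most $\pi/6$ across an edge. No unit square has nonzero winding, so all rows have the same winding number $q_s$.

Some band of $\lfloor\sqrt L\rfloor$ consecutive rows has internal energy at most $2E/\sqrt L$. On its lowest row, Cauchy–Schwarz along paths of at most $2s$ edges gives $|z^s-z|^2\le8sE/\sqrt L=o(1)$, uniformly for $s\le L^{1/4}$. Hence $q_s$ is the same for all good $s$.

A good scale remains good under small perturbations, so this common winding number is locally constant on $\{E<c\log L\}$. It equals $0$ and $1$ at the two given configurations. ∎

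The two components are wells of depth $c\log L-2\pi^2$. Folding each coordinate by $x\mapsto\min\{x,L-x\}$ makes the torus local in $\mathbb R^2$ with bounded density. Choose $L=\lceil e^{(B+2\pi^2)/c}\rceil$ and chain $\lfloor n/L^2\rfloor$ copies. Lemma A.6 gives $K_2(n,B)\ge\lfloor ne^{-CB}\rfloor$. ∎
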